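\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\IF}{I_{\mathrm F}}
\newcommand{\PiQ}{\Pi_{\mathrm Q}}
\newcommand{\PiD}{\Pi_{\mathrm D}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Foiling a Non-Interacting Eavesdropper with a Quantizer and a One-Time Pad}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Cuff's secrecy game, an eavesdropper sees a public message together with all past source symbols and receiver actions. The known optimal scheme uses a randomized receiver, and its key rate is a conditional form of Wyner's common information. We ask how much this randomization is worth when the receiver and the eavesdropper are scored by separate distortion functions, for memoryless sources and finite alphabets.

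Suppose that the message rate is at least the source entropy and that the receiver's distortion is a tree metric, such as Hamming distortion or absolute error. Then randomization is worth nothing: for every source and every eavesdropper distortion, a public description followed by scalar quantization and a one-time pad is optimal, and the value is a linear program. For other receiver distortions, this scheme needs at most one extra nat of key per symbol. At lower message rates randomization can help, but two extra nats of key and two of message always replace it. These results follow from a new lower bound on Wyner's common information: it is at least the functional information of one-shot channel simulation.
\end{abstract}

\section{Introduction}

Suppose a controller describes a signal to a remote agent over a public link, and an opponent watches what the agent does. Each action says something about the secret key, and therefore about the parts of the signal that are still hidden. The agent can slow this leak by adding private noise to its actions, at some cost in accuracy. If the opponent only wants to estimate the signal, is the noise ever worth that cost? How much key can it save?

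The study of key requirements began with Shannon \cite{shannon}, and Yamamoto \cite{yamamoto} measured the secrecy of a cipher by the distortion it forces on an eavesdropper. Cuff \cite{cuff} let the eavesdropper observe the past behavior of the system and found the value of the resulting game. Schieler and Cuff \cite{sc} gave a full proof and extended the result to noisy observations. The formula contains an auxiliary variable $V$ of the kind that appears in Wyner's common information \cite{wyner}. The matching code synthesizes a memoryless channel \cite{synthesis}, with the receiver drawing its actions at random from $V$.

Section VI-B of \cite{cuff} considers payoffs with \emph{no interaction}, in which the receiver and the adversary each estimate the source. It argues that channel synthesis is still needed, but gives neither an example nor an estimate of the gain. The lossless case is a linear program \cite{partial}, and Gaussian cases are studied in \cite{song,satpathy}. In the lossy case the obstacle is that Wyner's common information is hard to bound from below.

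We obtain such a bound from a different subject. The one-shot cost of simulating a channel from $X$ to $Y$ is the least $H(Y|T)$ over variables $T$ that are independent of $X$ and determine $Y$ together with $X$. Li and El Gamal \cite{li-elgamal} gave a lower bound on this cost, which was extended in \cite{fsw} and is now called the \emph{functional information}. Hill, Alajaji, Linder and Flamich \cite{hill} showed that it is achievable within one nat. Two links with common information are known. The cost is at most the least $H(V)$ over Markov chains $X-V-Y$ \cite{li-elgamal}, and it equals $I(X;Y)$ whenever Wyner's common information does \cite{coban}. We prove that functional information is at most Wyner's common information for every pair of finite random variables.

This inequality limits what a randomized receiver can gain. When the message rate is at least the source entropy, it removes $V$ from Cuff's formula exactly for a class of receiver distortions, and within one nat of key for all others. At arbitrary rates it gives a constant gap in key and message. For comparison, the strong functional representation lemma and its refinements \cite{li-elgamal,hill,li} remove $V$ at a key cost that grows logarithmically with the key rate.

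Section \ref{sec:special} also gives a binary example, at a low message rate, in which randomization strictly helps. This confirms the assertion of \cite{cuff} in that regime. Section \ref{sec:limited} determines, up to a constant, the worst-case key cost of letting the adversary watch the receiver when the message rate is at least the source entropy.

\section{Problem Statement}

All alphabets, including those of auxiliary variables, are finite. Information is measured in nats.

Node A observes $X^n$, which is i.i.d.\ according to $p_0$. It shares with Node B a uniform key $K$ of rate $R_0$, independent of the source, and it sends a public message $J$ of rate $R$. At time $i$, Node B chooses $Y_i$ from $(J,K)$ and the past $(X^{i-1},Y^{i-1},Z^{i-1})$. The adversary chooses $Z_i$ from $J$ and the same past. Every party may randomize. The system maximizes the expected average of a payoff $\pi(X_i,Y_i,Z_i)$ against the worst adversary.

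Throughout, the payoff has no interaction:
\begin{equation}
\pi(x,y,z)=d_E(x,z)-d_B(x,y), \label{eq:separate}
\end{equation}
where $d_E$ and $d_B$ are real-valued. For $(U,Y)$ jointly distributed with $X\sim p_0$, let
\[
\Gamma(U,Y)\triangleq\min_{z(u)}\E\,d_E(X,z(U))-\E\,d_B(X,Y).
\]
We compare three values, each a supremum of $\Gamma(U,Y)$.
\begin{itemize}
\item \emph{Unrestricted value} $\Pi(R_0,R)$. The supremum is over Markov chains $X-(U,V)-Y$ with
\[
R_0\ge I(X,Y;V|U),\qquad R\ge I(X;U,V).
\]
This is the value of the game, by the main theorem of \cite{cuff}; see also \cite[Theorem 1]{sc}.
\item \emph{Deterministic receiver} $\PiD(R_0,R)$. We require $V=Y$, so that Node B adds no noise. The constraints become
\[
R_0\ge H(Y|U),\qquad R\ge I(X;U,Y).
\]
\item \emph{Quantizer and pad} $\PiQ(R_0,R)$. We further require $Y=f(X,U)$ for a function $f$. The constraints become
\[
R_0\ge H(Y|U),\qquad R\ge I(X;U)+H(Y|U).
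\]
Section \ref{sec:achievability} achieves this value with standard source coding.
\end{itemize}
By definition, $\PiQ\le\PiD\le\Pi$.

We call $d_B$ a \emph{tree distortion} if the source letters and the receiver's actions can be placed at vertices of a finite tree with nonnegative edge lengths so that
\[
d_B(x,y)=\dist(x,y)+a(x)+b(y)
\]
for some functions $a$ and $b$. Hamming distortion comes from a star, and $|x-y|$ comes from a path.

Every distortion on a binary source is a tree distortion. To see this, put the letters $0$ and $1$ at $-M$ and $M$ on a line, for large $M$, and put $y$ at $(d_B(0,y)-d_B(1,y))/2$. The remainder depends only on $y$. By symmetry, every distortion with two receiver actions is also a tree distortion.

{\em Note:} We use assumption \eqref{eq:separate} through the following fact. If $X-U-T$ is a Markov chain, then revealing $T$ does not help to estimate $X$. Therefore
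\begin{equation}
\Gamma((U,T),Y')\ge\Gamma(U,Y)\quad\text{whenever}\quad \E\,d_B(X,Y')\le\E\,d_B(X,Y). \label{eq:refine}
\end{equation}
With interaction, no constant gap is possible. For the payoff $\one\{y\ne z\}$ on $m$ letters, a randomized receiver earns $1-1/m$ with no key, while a deterministic one needs key rate $\ln m$.

\section{Main Results}

\begin{theorem}\label{thm:high}
Let the payoff have the form \eqref{eq:separate}, and let $R\ge H(X)$ and $R_0\ge0$.
\begin{enumerate}
\item[(a)] If $d_B$ is a tree distortion, then $\Pi(R_0,R)=\PiQ(R_0,R)$.
\item[(b)] For every $d_B$, we have $\Pi(R_0,R)\le\PiQ(R_0+1,R)$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:all}
For every payoff of the form \eqref{eq:separate} and all $R_0,R\ge0$,
\[
\PiD(R_0,R)\le\Pi(R_0,R)\le\PiD(R_0+2,R+2).
\]
\end{theorem}

Both theorems rest on an information inequality. Let $\eta(t)=-t\ln t$, with $\eta(0)=0$. The functional information \cite{li-elgamal,hill} is
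\[
\IF(X\to Y)\triangleq\sum_y\int_0^1\eta\big(\Prob[\,p(y|X)>s\,]\big)\,ds .
\]

\begin{theorem}\label{thm:inequality}
For every Markov chain $X-V-Y$ of finite random variables and every $\lambda\in(0,1]$,
\[
\IF(X\to Y)\le I(X;V)+\lambda\,I(Y;V|X)+\ln\frac1\lambda .
\]
In particular, $\lambda=1$ gives $\IF(X\to Y)\le I(X,Y;V)$. Thus $\IF(X\to Y)$ is at most Wyner's common information of $X$ and $Y$.
\end{theorem}

\section{Converse}

\subsection{The information inequality}

\begin{IEEEproof}[Proof of Theorem \ref{thm:inequality}]
Discard letters of probability zero. Fix $y$, and write $g(x)=p(y|x)$ and $r(v)=p(y|v)$. The Markov chain gives $\E[r(V)|X]=g(X)$. Let $F_y$ be the term of $\IF(X\to Y)$ that belongs to $y$.

We first express $F_y$ through the rank of $X$. List the letters $x$ in decreasing order of $g(x)$, and divide $(0,1)$ into consecutive intervals of lengths $p(x)$. Given $(X,V)$, let $W$ be uniform on the interval of $X$. Then $W$ is uniform on $(0,1)$, and $g(X)=G(W)$ for a nonincreasing step function $G$. Also
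\[
\E[r(V)|W]=G(W),\qquad \int_0^1G(w)\,dw=p(y).
\]
Each set $\{G>s\}$ is an interval starting at zero, and $\eta(\alpha)=\int_0^\alpha(\ln\frac1w-1)\,dw$. By Fubini's theorem,
\begin{equation}
F_y=\int_0^1G(w)\Big(\ln\frac1w-1\Big)dw=\E\Big[r(V)\Big(\ln\frac1W-1\Big)\Big]. \label{eq:rank}
\end{equation}

Next we bound the contribution of each $v$. Define
\[
\Lambda(w)=\int_w^1\frac{G(t)^\lambda}{t}\,dt,\qquad m(v)=\E[\Lambda(W)|V=v].
\]
Fix $v$ with $r(v)>0$. Given $V=v$, we have $G(W)>0$ almost surely, and $W$ has a bounded density. Since $\Lambda(w)\le\ln(1/w)$, it follows that $0<m(v)<\infty$. The function
\[
\varphi_v(w)=\frac{d}{dw}e^{-\Lambda(w)/m(v)}=\frac{G(w)^\lambda}{w\,m(v)}\,e^{-\Lambda(w)/m(v)}
\]
is a probability density on $(0,1)$, because $\Lambda(1)=0$ and $\Lambda(0+)=\infty$.

The true density of $W$ given $V=v$ equals $p(x|v)/p(x)$ on the interval of $x$. Its expected logarithm is $D_v\triangleq D(p_{X|V=v}\|p_X)$. Nonnegativity of relative entropy gives
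\[
D_v\ge\E[\ln\varphi_v(W)|V=v]
=\E\Big[\lambda\ln g(X)+\ln\frac1W\,\Big|\,V=v\Big]-\ln m(v)-1 .
\]
Multiply by $p(v)r(v)$, sum over $v$, and use \eqref{eq:rank}. With terms having $r(V)=0$ read as zero,
\begin{equation}
F_y\le\E[r(V)D_V]+\lambda\,\E\Big[r(V)\ln\frac{r(V)}{g(X)}\Big]+\E\Big[r(V)\ln\frac{m(V)}{r(V)^\lambda}\Big]. \label{eq:pery}
\end{equation}

By Jensen's inequality with the weights $p(v)r(v)/p(y)$, the last term is at most $p(y)\ln(A/p(y))$, where
\[
A=\E\big[\one\{r(V)>0\}\,r(V)^{1-\lambda}\Lambda(W)\big].
\]
We claim that $A\le p(y)/\lambda$. If $\lambda=1$, then $A\le\int_0^1\Lambda=\int_0^1G=p(y)$.

If $\lambda<1$, we use Hardy's inequality \cite[Theorem 327]{hlp}. It states that, for $q>1$, the operator taking $h$ to $t\mapsto\frac1t\int_0^th$ has norm at most $q/(q-1)$ on $L^q$. For $q=1/(1-\lambda)$ this constant is $1/\lambda$. Concavity of $r\mapsto r^{1-\lambda}$, followed by the inequalities of H\"older and Hardy, gives
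\begin{align*}
A&\le\int_0^1G(w)^{1-\lambda}\Lambda(w)\,dw
=\int_0^1G(t)^\lambda\Big(\frac1t\int_0^tG(w)^{1-\lambda}dw\Big)dt\\
&\le\Big(\int_0^1G\Big)^{\lambda}\cdot\frac1\lambda\Big(\int_0^1G\Big)^{1-\lambda}=\frac{p(y)}\lambda .
\end{align*}

Now sum \eqref{eq:pery} over $y$. The first terms add to $I(X;V)$, the second to $\lambda I(Y;V|X)$, and the third to at most $\ln(1/\lambda)$.
\end{IEEEproof}

\subsection{From functional information to quantizers}

We use two published results.

\begin{lemma}[Hill et al.\ {\cite[Theorem 1]{hill}}]\label{lem:hill}
For finite $(X,Y)$ there are a variable $T$ independent of $X$ and a function $f$ such that $(X,f(X,T))$ has the law of $(X,Y)$ and
\[
H(f(X,T)|T)\le\IF(X\to Y)+1 .
\]
\end{lemma}

We may take $T$ finite by replacing it with the map $f(\cdot,T)$.

The second result says that the linear programming relaxation of facility location on a tree has no gap.

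\begin{lemma}[Kolen \cite{kolen}]\label{lem:kolen}
Place clients $x$ with weights $p(x)\ge0$, and sites $j$ with opening costs $\alpha_j\ge0$, on a finite tree with nonnegative edge lengths. Suppose that $0\le t_{xj}\le t_j\le1$ and that $\sum_jt_{xj}=1$ for each $x$. Then some nonempty set $O$ of sites satisfies
\[
\sum_{j\in O}\alpha_j+\sum_xp(x)\min_{j\in O}\dist(x,j)\le\sum_jt_j\alpha_j+\sum_{x,j}p(x)\,t_{xj}\,\dist(x,j).
\]
\end{lemma}

It removes the extra nat from Lemma \ref{lem:hill} when only the expectation of a tree distortion matters.

\begin{lemma}\label{lem:tree}
Let $d_B$ be a tree distortion. For finite $(X,Y)$ there are a finite $T$ independent of $X$ and a function $f$ such that
\[
H(f(X,T)|T)\le\IF(X\to Y),\qquad \E\,d_B(X,f(X,T))\le\E\,d_B(X,Y).
\]
\end{lemma}

\begin{IEEEproof}
Discard source letters of probability zero. There are finitely many maps from source letters to actions, and $T$ selects a mixture of them. By the separating hyperplane theorem, it suffices to find, for each $\mu\ge0$, one map $f$ with
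\begin{equation}
H(f(X))+\mu\,\E\,d_B(X,f(X))\le\IF(X\to Y)+\mu\,\E\,d_B(X,Y). \label{eq:lagrange}
\end{equation}

Let $j$ index the distinct pairs $(y_j,A_j)$ in which $A_j$ is a nonempty set of the form $\{x:p(y_j|x)>s\}$ with $s\in(0,1)$. Let $t_j$ be the length of the set of such $s$. Put $\alpha_j=\Prob[X\in A_j]$ and $t_{xj}=t_j\one\{x\in A_j\}$. Then
\[
\sum_{j:\,y_j=y}t_{xj}=p(y|x),\qquad\sum_jt_j\alpha_j=1,\qquad\sum_jt_j\,\eta(\alpha_j)=\IF(X\to Y).
\]
With the service cost $c(x,j)=\mu\,d_B(x,y_j)+\ln(1/\alpha_j)$, these identities give
\[
\sum_jt_j\alpha_j+\sum_{x,j}p(x)\,t_{xj}\,c(x,j)=1+\IF(X\to Y)+\mu\,\E\,d_B(X,Y).
\]

Scale the tree by $\mu$. Attach site $j$ to the vertex of $y_j$ by a new edge of length $\mu b(y_j)+\ln(1/\alpha_j)+c_0$, where the constant $c_0$ makes all these lengths nonnegative. On the new tree, $c(x,j)$ differs from $\dist(x,j)$ by a function of $x$. Such a function shifts both sides of Lemma \ref{lem:kolen} equally. Hence there are a set $O$ and a map $j(x)\in O$ with
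\[
\sum_{j\in O}\alpha_j+\E\ln\frac1{\alpha_{j(X)}}+\mu\,\E\,d_B(X,y_{j(X)})\le1+\IF(X\to Y)+\mu\,\E\,d_B(X,Y).
\]
Comparing the law of $j(X)$ with the distribution on $O$ proportional to $\alpha_j$ gives
\[
H(j(X))\le\E\ln\frac1{\alpha_{j(X)}}+\ln\sum_{j\in O}\alpha_j\le\E\ln\frac1{\alpha_{j(X)}}+\sum_{j\in O}\alpha_j-1 .
\]
Thus $f(x)=y_{j(x)}$ satisfies \eqref{eq:lagrange}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:high}]
Let $(U,V,Y)$ be feasible for $\Pi(R_0,R)$. Given $U=u$, the variables $X-V-Y$ form a Markov chain.

For (a), apply Lemma \ref{lem:tree} and Theorem \ref{thm:inequality} to each of these conditional laws. We obtain $U'=(U,T)$ and $Y'=f(X,U')$ such that $X-U-T$ is a Markov chain and
\[
H(Y'|U')\le I(X,Y;V|U)\le R_0,\qquad\E\,d_B(X,Y')\le\E\,d_B(X,Y).
\]
The message constraint holds because
\[
I(X;U')+H(Y'|U')=I(X;U',Y')\le H(X)\le R .
\]
By \eqref{eq:refine}, $\PiQ(R_0,R)\ge\Gamma(U,Y)$. This proves (a). For (b), use Lemma \ref{lem:hill} in place of Lemma \ref{lem:tree}.
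\end{IEEEproof}

\subsection{Arbitrary message rates}

Quantizing $X$ can increase the message rate. Quantizing $V$ instead does not, and the next lemma bounds its cost in key. The proof uses the logarithm of a random height, as in \cite[Lemma IV.1]{fsw}.

\begin{lemma}\label{lem:second}
Let $X-V-Y$ be a finite Markov chain, and let $k=I(Y;V|X)$. Then
\[
\IF(V\to Y)\le I(X,Y;V)+\ln(2+2k).
\]
\end{lemma}

\begin{IEEEproof}
Let $S=p(Y|V)\,\Theta$, where $\Theta$ is uniform on $(0,1)$ and independent of $(X,V,Y)$. Given $V=v$, the pair $(Y,S)$ has density $\one\{0<s<p(y|v)\}$. Its unconditional density is $\Prob[p(y|V)>s]$. Therefore
\[
\IF(V\to Y)=I(V;Y,S)\le I(V;X,Y)+I(V;S|X,Y).
\]
Put $L=\ln(S/p(Y|X))$, and let $h$ denote differential entropy. Then $\E L=k-1$ and $h(L|X,Y,V)=h(\ln\Theta)=1$.

Given $(X,Y)=(x,y)$, the density of $S$ is at most
\[
\sum_{v:\,p(y|v)>0}\frac{p(v|x,y)}{p(y|v)}\le\sum_v\frac{p(v|x)}{p(y|x)}=\frac1{p(y|x)} .
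\]
So $\Prob[L<-t]\le e^{-t}$ for $t\ge0$, and $\E|L|=\E L+2\,\E\max\{-L,0\}\le k+1$. The Laplace distribution maximizes entropy for a given absolute mean, so $h(L)\le1+\ln(2k+2)$. It follows that
\[
I(V;S|X,Y)=h(L|X,Y)-1\le\ln(2k+2).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:all}]
Let $(U,V,Y)$ be feasible for $\Pi(R_0,R)$, and condition on $U=u$. Under this conditioning write $a=I(X;V)$ and $k=I(Y;V|X)$. We construct $T$ independent of $X$, keeping the law of $(X,Y)$, such that
\begin{equation}
I(X;Y|T)\le a+2,\qquad H(Y|T)\le a+k+2 . \label{eq:two}
\end{equation}
Averaging over $u$ then shows that $((U,T),Y)$ is feasible for $\PiD(R_0+2,R+2)$, and \eqref{eq:refine} gives the theorem.

If $k\le1$, apply Lemma \ref{lem:hill} to $(X,Y)$ and Theorem \ref{thm:inequality} with $\lambda=1$. Both quantities in \eqref{eq:two} are at most $a+k+1$, which suffices.

If $k>1$, put $t=\ln k$ and consider two constructions. The first applies Lemma \ref{lem:hill} to $(X,Y)$ and Theorem \ref{thm:inequality} with $\lambda=1/k$. It gives
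\[
I(X;Y|T_1)=H(Y|T_1)\le a+t+2 .
\]
The second applies Lemma \ref{lem:hill} to $(V,Y)$, with $T_2$ independent of $(X,V)$. Data processing and Lemma \ref{lem:second} give
\[
I(X;Y|T_2)\le a,\qquad H(Y|T_2)\le a+k+\ln(4k)+1\le a+k+t+2.4 .
\]
Use the first construction with probability $2/(t+2)$ and the second otherwise. Make this choice independently, and include it in $T$. Then $I(X;Y|T)\le a+2$ and
\[
H(Y|T)\le a+2+\frac{t}{t+2}\,(k+t+2.4).
\]
The last term is at most $k$, because $t^2+2.4t\le2+2t+t^2+t^3/3\le2e^t=2k$.
\end{IEEEproof}

\section{Achievability}
\label{sec:achievability}

The value $\PiQ$ is achievable because $\PiQ\le\Pi$. Here we check that it needs no channel synthesis. The code combines empirical coordination \cite{cpc} with a one-time pad, in the spirit of \cite{partial,song}.

Fix a feasible $U$ and $Y=f(X,U)$. If $R=0$, a constant action does at least as well, so assume $R>0$. Replacing $(U,Y)$ by constants with a small probability makes the message constraint strict. It does the same for the key constraint unless $R_0=0$. In that case $Y$ is a function of $U$, and the padded index below is omitted.

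By the covering lemma, there is a deterministic index $M=M(X^n)$ of rate $I(X;U)+\epsilon$ whose codeword $U^n(M)$ is jointly typical with $X^n$ with probability tending to one. One value of $M$ is reserved for failure. Node A sends $M$ in the clear.

On success, the sequence $Y_i=f(X_i,U_i)$ is conditionally typical given $U^n$. It therefore has an index of rate $H(Y|U)+\epsilon$, which Node A sends under a one-time pad. On failure, Node A pads a dummy index and Node B plays a constant action.

The padded index is independent of $X^n$, and $Y^{i-1}$ is a function of $(M,X^{i-1})$. Hence the adversary may as well observe only $(M,X^{i-1})$. Let $Q$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put $\bar U=(M,X^{Q-1},Q)$. Then
\[
I(X_Q;\bar U)=\frac1nI(X^n;M)\le I(X;U)+\epsilon .
\]
Let $n\to\infty$, and then let $\epsilon$ and the typicality tolerance tend to zero. The law of $(X_Q,U_Q,Y_Q)$ tends to that of $(X,U,Y)$. Since $U_Q$ is a function of $\bar U$, the last display gives $I(X_Q;\bar U|U_Q)\to0$. By Pinsker's inequality, the adversary's least distortion tends to $\min_{z(u)}\E\,d_E(X,z(U))$. The guaranteed payoff therefore tends to $\Gamma(U,Y)$.

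\section{Special Cases}
\label{sec:special}

\subsection{A linear program}

The lossless linear program of \cite{partial,sc} now extends to lossy communication. For each $z$, consider the polytope of source distributions $q$ for which $z$ minimizes $\E_q\,d_E(X,z)$. Let $\mathcal Q$ be the finite set of all vertices of these polytopes.

\begin{corollary}\label{cor:lp}
If $d_B$ is a tree distortion and $R\ge H(X)$, then $\Pi(R_0,R)$ is the maximum of
\[
\sum_{q,f}\omega(q,f)\Big(\min_z\E_q\,d_E(X,z)-\E_q\,d_B(X,f(X))\Big).
\]
Here $q\in\mathcal Q$, $f$ ranges over maps from source letters to actions, and the weights $\omega\ge0$ satisfy
\[
\sum_{q,f}\omega(q,f)\,q=p_0,\qquad\sum_{q,f}\omega(q,f)\,H_q(f(X))\le R_0 .
\]
\end{corollary}

\begin{IEEEproof}
Every such $\omega$ defines a feasible $U=(q,f)$ for $\PiQ$. Conversely, take a feasible $U$ and $f$. Split each posterior $p(\cdot|u)$ into vertices of a polytope that contains it, and keep the map $f(\cdot,u)$. The payoff is linear on that polytope, so it does not change. The key rate does not increase, by concavity of entropy. Now apply Theorem \ref{thm:high}(a).
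\end{IEEEproof}

\subsection{Hamming distortion for both parties}

Let $\pi=\one\{x\ne z\}-\beta\one\{x\ne y\}$ on a common alphabet, with $\beta\ge0$ and $R\ge H(X)$. The set $\mathcal Q$ consists of the uniform distributions on nonempty subsets \cite{sc}. We show that only identity maps and constant maps are needed.

On a subset of size $m\ge2$, a map taking $t$ values is correct with probability at most $t/m$. Its entropy is at least $\ln m-\frac jm\ln j$, where $j=m-t+1$. This expression is concave in $j$, so it is at least $\frac{t-1}{m-1}\ln m$. Using the identity with probability $\frac{t-1}{m-1}$, and a constant in the subset otherwise, gives exactly this entropy and success probability $t/m$.

Thus an optimal system announces a subset on which the source is uniform, and then either encrypts the letter or says nothing more. For a Bernoulli$(p)$ source with $p\le1/2$, the two-letter subset has total weight at most $2p$. With $\kappa=\min\{p,R_0/(2\ln2)\}$, the value is
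\[
\Pi(R_0,R)=\kappa+\max\{1-\beta,0\}\,(p-\kappa).
\]

\subsection{Low message rate}

The condition on $R$ in Theorem \ref{thm:high}(a) cannot be dropped, even for the binary Hamming game.

\begin{theorem}\label{thm:low}
Let all three alphabets be $\{-1,1\}$, let $X$ be uniform, and let $\pi=xy-xz$. Then
\[
\PiD(R_0,R)\le\sqrt{2RR_0/\ln2}
\]
at all rates, whereas $\Pi(R_0,R)\ge(2-o(1))\sqrt{RR_0}$ as $R_0\to0$ and $R/R_0\to0$.
\end{theorem}

In this limit a deterministic receiver needs at least $2\ln2-o(1)\approx1.39$ times as much key to earn the same payoff.

\begin{IEEEproof}
Condition on $U=u$. The payoff is
\[
\E[XY]-|\E X|\le\mathrm{Cov}(X,Y)\le\sqrt{\mathrm{Var}(\E[X|Y])\,\mathrm{Var}(Y)} .
\]
Pinsker's inequality gives $\mathrm{Var}(\E[X|Y])\le2I(X;Y)$. The entropy of a Bernoulli$(\theta)$ variable is at least $4\theta(1-\theta)\ln2$, so $\mathrm{Var}(Y)\le H(Y)/\ln2$. Averaging over $u$ with the Cauchy--Schwarz inequality proves the first claim.

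For the second, let $U$ be constant. Let $X-V-Y$ be a cascade of binary symmetric channels with $\E[XV]=a$ and $\E[VY]=b$, so that the payoff is $ab$. Choose $a,b\ge0$ with $I(X;V)=R$ and $I(V;Y)=R_0-R$. This is feasible because $I(X,Y;V)\le I(X;V)+I(V;Y)$. In the stated limit, $a\sim\sqrt{2R}$ and $b\sim\sqrt{2R_0}$.
\end{IEEEproof}

\section{Limited Adversary}
\label{sec:limited}

Suppose now that the adversary sees the past source symbols but not the receiver's actions. The value, which we denote by $\Pi_X(R_0,R)$, is the maximum of $\Gamma(U,Y)$ subject to $R_0\ge I(X;Y|U)$ and $R\ge I(X;U,Y)$; see \cite{cuff} and \cite[Corollary 4]{sc}. How much extra key keeps this value once the actions become public? In the worst case the answer is $\ln(1+R_0)$, up to a constant.

\begin{theorem}\label{thm:limited}
Let $R\ge H(X)$.
\begin{enumerate}
\item[(a)] For every payoff of the form \eqref{eq:separate} and every $\rho\ge0$, we have $\Pi(R_0,R)\ge\Pi_X(\rho,R)$ whenever
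\[
R_0\ge\rho+\ln(1+\rho)+1+\ln2 .
\]
\item[(b)] There are sources, payoffs of that form, and arbitrarily large $\rho$ for which $\Pi(R_0,R)\ge\Pi_X(\rho,R)$ requires
\[
R_0\ge\rho+\ln(1+\rho)-\ln2 .
\]
\end{enumerate}
\end{theorem}

Part (a) is a direct application of the strong functional representation lemma. The new point is that the lower bound (b) holds against randomized receivers. Its example is modeled on the one used by Braverman and Garg \cite{bg} for channel simulation.

\begin{IEEEproof}
Lemma \ref{lem:second}, with a constant first variable, gives $\IF(X\to Y)\le I(X;Y)+\ln(2+2I(X;Y))$. With Lemma \ref{lem:hill}, this recovers \cite[Corollary 2]{hill}. Apply it given each $U=u$, as in the proof of Theorem \ref{thm:high}, and use concavity of the logarithm. This proves (a).

For (b), let all three alphabets be $\{0,1\}^N$, and let $X$ be uniform. Let $\ell(x,y)$ be the length of the longest common prefix of $x$ and $y$, and set
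\[
d_B(x,y)=-\ell(x,y),\qquad d_E(x,z)=N4^N\big(2^{-N}-\one\{x=z\}\big).
\]
Then $d_B$ is a tree distortion, and $\mathcal Q$ consists of the uniform distributions on nonempty subsets.

We bound each term in Corollary \ref{cor:lp}. If $q$ is uniform on a proper subset, then $\max_xq(x)-2^{-N}\ge4^{-N}$, so the payoff of $(q,f)$ is at most zero. If $q=p_0$, the adversary's term is zero. In that case consider a cell of $f$ with probability $2^{-(i+\theta)}$, where $i$ is an integer and $0\le\theta<1$. The mean of $\ell(X,f(X))$ on this cell is at most
\[
\sum_{j\ge1}\min\{1,2^{i+\theta-j}\}=i+2^\theta\le i+\theta+1 .
\]
So every pair $(q,f)$ has payoff at most $1+H_q(f(X))/\ln2$, and
\begin{equation}
\Pi(R_0,R)\le1+R_0/\ln2 . \label{eq:prefix}
\end{equation}

Against the limited adversary, take $U$ constant and $p(y|x)=2^{\ell(x,y)-N}/(1+N/2)$. Then $Y$ is uniform. The length $\ell(X,Y)$ takes each of the values $0,\dots,N-1$ with probability $1/(N+2)$, and the value $N$ with probability $2/(N+2)$. Its mean is $\bar\ell=N(N+3)/(2N+4)$. Hence $\Pi_X(\rho,R)\ge\bar\ell$ for
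\[
\rho=I(X;Y)=\bar\ell\ln2-\ln(1+N/2).
\]
Since $N/2\le\bar\ell\le(N+1)/2$, we have $\rho\le N/2$, and $\rho\to\infty$ with $N$. By \eqref{eq:prefix}, reaching $\bar\ell$ against the full adversary requires
\[
R_0\ge(\bar\ell-1)\ln2=\rho+\ln(1+N/2)-\ln2\ge\rho+\ln(1+\rho)-\ln2 .
\]
\end{IEEEproof}

\section{Summary}

When the receiver and the adversary are scored separately, private noise at the receiver is worth at most two nats of key together with two nats of message. If the message rate is at least the source entropy, it is worth at most one nat of key, and nothing for tree distortions. At low message rates it can strictly help. All of the general bounds come from the inequality between functional information and Wyner's common information.

We have not shown that the constants are optimal. In particular, we do not know whether Theorem \ref{thm:high}(a) holds for every $d_B$, including squared error. It would hold if the one-shot simulation cost itself were always at most Wyner's common information. Theorem \ref{thm:inequality} and Lemma \ref{lem:hill} prove this only to within one nat.

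\end{document}
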